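\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Gel}{\mathcal{G}_{el}}
\newcommand{\Gc}{\mathcal{G}_{c}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\It}{\mathbf{I_t}}
\newcommand{\IL}{\mathbf{I_L}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\LARGE\bf Linear time-invariant plug-and-play control of DC microgrids with arbitrary topologies: current sharing forces rating-weighted voltage balancing}
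\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine when proportional current sharing and voltage balancing in DC microgrids can be obtained through Plug-and-Play (PnP) design. We consider all linear time-invariant distributed controllers, of any order, that measure converter voltages and currents but not loads. A design is PnP if each unit computes its gains from the network data within a fixed radius, without identifiers. We prove that a PnP design valid for all connected electrical and communication graphs exists if and only if the weights of the regulated voltage average are proportional to the converter ratings. In particular, the arithmetic mean is excluded as soon as two ratings differ, even if both graphs are rings and all lines are identical and known. For non-proportional weights and coinciding graphs, a design exists if line resistances are known, and none exists if they are arbitrary and unknown. The main tool is a theorem on individual networks: if both graphs contain a cycle and each unit has less than half of the total rating, every such controller that shares current and regulates any other voltage average is exponentially unstable on a connected covering network.
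\end{abstract}

\section{Introduction}
A DC microGrid (mG) is an interconnection of Distributed Generation Units (DGUs) and loads. Its secondary control layer has two standard goals. \emph{Current sharing} asks the DGUs to supply the total load in proportion to their ratings. This fixes all voltage differences, and \emph{voltage balancing} uses the remaining degree of freedom to hold the average voltage at its reference \cite{nasirian,source}. Since DGUs join and leave over time, one wants a Plug-and-Play (PnP) design, in which each controller is computed from local data and the closed loop is stable whatever the rest of the mG looks like \cite{lineind}.

Tucci, Meng, Guerrero and Ferrari-Trecate \cite{source} proposed a consensus layer for this purpose. With reduced models of the primary loops, it is governed by the product of the communication Laplacian, the diagonal matrix of inverse ratings, and the electrical Laplacian. They obtained a PnP design in two situations. In the first, all ratings are equal. In the second, the communication graph copies the electrical graph and its weights are proportional to the line conductances. They also showed by an example that their controller can be unstable otherwise. Later designs \cite{cucuzzella,trip,nahata} allow arbitrary ratings, arbitrary connected graphs and unknown lines, but they regulate a different quantity, the average of the voltages \emph{weighted by the ratings}. Schemes based on voltage observers \cite{nasirian} retain the arithmetic mean, and their stability analysis uses a model of the whole mG. This leaves a basic question: are the restrictions in \cite{source}, and the later change of objective, due to the particular controllers or to the problem itself?

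The limitations that we know of do not answer this question. Loss of stability in growing networks was proved in \cite{tegling} for consensus among higher-order integrators. Passivity is necessary for stability against all passive environments \cite{colgate}, but a resistive network that is fixed and known is a much weaker adversary. Determinant sign conditions for integral control go back to \cite{morari}. Recently, Chen et al.\ \cite{chen} used bordered power-flow determinants to detect instability in a family of dispatch controllers with weakly communicating areas. They also observed that a singular power-flow Jacobian precludes exponential stability for any controller. In our problem the steady-state equations are nonsingular on every connected mG.

\paragraph{Paper contributions.}
We answer the question for Linear Time-Invariant (LTI) controllers. We use the full-order DGU model with resistive lines and unmeasured current loads, and we leave the primary and secondary layers free. Gains may depend on all data within an arbitrary fixed radius, but not on identifiers or global information. Each DGU type has a rating $s$ and a weight $c$ in the voltage average. The objective of \cite{source} is $c=1$. Table~\ref{tab} gives the result. The two negative entries are the contribution of this paper. They show that, for the arithmetic mean and unequal ratings, neither the matching of topologies nor the knowledge of lines required in \cite{source} can simply be dropped.

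\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Connected graphs & Resistances & $c$ proportional to $s$ & $c$ not proportional to $s$\\
\midrule
arbitrary & known or unknown & yes & \textbf{no} (Theorem~\ref{thm:rings})\\
coinciding & unknown & yes & \textbf{no} (Theorem~\ref{thm:same})\\
coinciding & known & yes & yes\\
\bottomrule
\end{tabular}
\caption{Existence of an LTI PnP design for current sharing and voltage balancing. The positive entries are given by Proposition~\ref{prp:positive}.}
\label{tab}
\end{table}

Theorem~\ref{thm:rings} follows from a result on individual networks, Theorem~\ref{thm:cover}. Every LTI controller that shares current regulates, up to a droop term, a unique weighted average of the voltages. Suppose that both graphs contain a cycle and that each DGU has less than half of the total rating. If the weights are not the normalized ratings, we build a larger connected mG in which every DGU sees the same neighbors, lines and gains as before, and which is exponentially unstable. This conclusion survives small steady-state errors, line inductances and communication delays.

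Graph coverings were introduced as a tool for impossibility proofs in anonymous networks by Angluin \cite{angluin}. Their construction and spectral decomposition are standard \cite{gross,bilu}. The new ingredient is a determinant identity showing that the steady-state specification alone produces an unstable mode of a covering. Theorem~\ref{thm:same} needs a different argument. It uses omitted values of analytic functions, as in simultaneous stabilization \cite{blondel}, and a large-network limit in the style of Yang and Lee \cite{yanglee}.

\paragraph{Paper organization.}
Section~\ref{sec:model} describes the mG and the controllers, and Section~\ref{sec:obj} states the objectives. Section~\ref{sec:analysis} contains the results and Section~\ref{sec:example} an example. The theorems are proved in the appendices.

\paragraph{Notation and basic definitions.}
The identity matrix is $I$, the vector of ones is $\one$, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $\Cp$ for the open right half-plane, $\mathbb{T}$ for the unit circle, and $A^*$ for the conjugate transpose. A \emph{ring} is a graph consisting of one cycle. The \emph{girth} of a graph is the length of its shortest cycle. If $A$ is the Laplacian of a connected graph with positive weights, then its kernel is spanned by $\one$, its range is $\one^\perp$, and its adjugate is $\adj A=\tau\one\one^T$ with $\tau>0$.

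\section{Microgrid model and plug-and-play regulators}
\label{sec:model}
\subsection{DGU electrical model}
DGUs are drawn from a finite \emph{catalogue} of types. A type specifies positive filter parameters $R_t,L_t,C_t$, a rating $s>0$ and a balancing weight $c>0$. The catalogue is \emph{matched} if $c/s$ is the same for all types.

An mG consists of $N\ge2$ DGUs and two \emph{connected} simple undirected graphs on them. The edges of the electrical graph $\Gel$ are lines with resistances $R_{ij}>0$. The edges of the communication graph $\Gc$ are links. The \emph{union graph} contains both sets of edges, so a line and a link with the same endpoints form a cycle of length two. We denote by $\MM$ the Laplacian of $\Gel$ with weights $1/R_{ij}$, and by $\LL$ the Laplacian of $\Gc$ with unit weights.

As in \cite{source}, DGU $i$ is a Buck converter with an $RLC$ filter:
\begin{equation}
\label{eq:dgu}
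C_{ti}\dot V_i=I_{ti}-J_i,\qquad L_{ti}\dot I_{ti}=-V_i-R_{ti}I_{ti}+V_{ti},\qquad \bJ=\IL+\MM\bV .
\end{equation}
Here $V_i$ is the bus voltage and $V_{ti}$ is the converter command, both measured from the common reference $V_{ref}$. The currents $I_{ti}$ and $J_i$ are the filter and terminal currents, and $I_{Li}$ is an unknown constant load. Bold symbols collect the variables of all DGUs. From now on $s$ and $c$ are the vectors of ratings and weights, $C_t=\diag(C_{ti})$, $L_t=\diag(L_{ti})$, and
\[
S=\diag(s),\qquad \sigma=s/(\one^Ts).
\]

\subsection{Linear distributed controllers}
Let $x_i\in\Rset^n$ collect $V_i$, $I_{ti}$ and all controller states of DGU $i$. The order $n$ is arbitrary. A \emph{controller} prescribes $V_{ti}$ and the derivatives of the controller states as real linear functions of $x_j$ and $J_j$, where $j$ ranges over $i$ and its set $\mathcal N_i^c$ of neighbors in $\Gc$. Hence
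\begin{equation}
\label{eq:node}
\dot x_i=\sum_{j\in\mathcal N_i^c\cup\{i\}}\left(A_{ij}x_j-B_{ij}J_j\right),
\qquad\text{or}\qquad \dot x=\cA x-\cB\bJ,\quad \bV=\cC x .
\end{equation}
By \eqref{eq:dgu}, $\cC\cB=C_t^{-1}$. This description includes droop and PI loops, consensus filters and dynamic average observers. The characteristic matrix and the impedance of the closed loop are
\begin{equation}
\label{eq:delta}
\Delta(z)=zI-\cA+\cB\MM\cC,\qquad Z(z)=\cC\Delta(z)^{-1}\cB .
\end{equation}
The transfer matrix from $\IL$ to $\bV$ is $-Z(z)$.

\subsection{Plug-and-play designs}
The \emph{$\rho$-view} of DGU $i$ is the part of the union graph induced by the DGUs within distance $\rho$ of $i$. It records the root $i$, the DGU types, which edges are lines and which are links, and the resistances.

\begin{definition}
\label{def:pnp}
A \emph{PnP design} of radius $\rho\ge1$ assigns a controller \eqref{eq:node}, of a fixed order, to each mG in a given class, subject to the following rule. If an isomorphism maps the $\rho$-view of $i$ onto that of $i'$, in the same or in another mG, and maps $j\in\mathcal N_i^c\cup\{i\}$ to $j'$, then $A_{ij}=A_{i'j'}$ and $B_{ij}=B_{i'j'}$. The design is \emph{line-independent} if the rule also holds for isomorphisms that ignore resistances.
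\end{definition}

No continuity or computability is required, and the whole catalogue may be known to the designer.

\section{Control objectives}
\label{sec:obj}
We say that a controller \emph{settles} if, for $x(0)=0$ and every constant $\IL$, the signals $\bV$ and $\It$ have limits $\bV^\infty$ and $\It^\infty$. Constant set-point terms and other prescribed initializations are reduced to this case by subtracting the response to zero load. For a settling controller, linearity, \eqref{eq:dgu} and the final value theorem give
\begin{equation}
\label{eq:Z0}
\bV^\infty=-Z_0\IL,\qquad \It^\infty=(I-\MM Z_0)\IL,\qquad Z_0=\lim_{z\downarrow0}Z(z).
\end{equation}

\begin{definition}
A settling controller achieves \emph{current sharing} if $\It^\infty=\sigma\one^T\IL$ for all $\IL$. It achieves \emph{voltage balancing} if $c^T\bV^\infty=0$ for all $\IL$.
\end{definition}

\begin{definition}
\label{def:valid}
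A closed loop is \emph{exponentially unstable} if $\det\Delta$ has a zero in $\Cp$. A PnP design is \emph{valid} on a class of mGs if, on each of them, the closed loop is not exponentially unstable and the controller settles and achieves both objectives.
\end{definition}

Definition~\ref{def:valid} is deliberately weak. It allows conserved quantities, such as the one in \cite{source}, and it asks for no uniform convergence rate or stability margin.

\section{Analysis of the complete system}
\label{sec:analysis}
\subsection{Analysis of equilibria}
By \eqref{eq:Z0}, current sharing means that $Z_*=Z_0$ solves
\begin{equation}
\label{eq:share}
I-\MM Z_*=\sigma\one^T .
\end{equation}
We first show that current sharing always comes with a regulated voltage average.

\begin{prp}
\label{prp:law}
If $Z_*\in\Rset^{N\times N}$ satisfies \eqref{eq:share}, there is a unique pair $(w,r)\in\Rset^N\times\Rset$ such that $\one^Tw=1$ and $w^TZ_*=r\one^T$.
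\end{prp}
\begin{proof}
The matrix $\left[\begin{smallmatrix}Z_*\\-\one^T\end{smallmatrix}\right]$ has the left inverse $[\MM\ \ {-\sigma}]$. Its left kernel is therefore spanned by one nonzero vector $(w^T,r)$. Suppose that $\one^Tw=0$. Then $w=\MM y$ for some $y$, and \eqref{eq:share} gives $y^T-(y^T\sigma)\one^T=r\one^T$. So $y$ is a multiple of $\one$, whence $w=0$ and $r=0$, a contradiction. We can thus normalize $\one^Tw=1$.
\end{proof}

We call $w$ the \emph{voltage weight} of $Z_*$. For $Z_*=Z_0$, the proposition reads $w^T\bV^\infty=-r\one^T\IL$, so $r$ is a droop coefficient. Voltage balancing is the case $w=c/(\one^Tc)$, $r=0$.

For $\phi\in\mathbb{T}^N$, let $\Phi=\diag(\phi)$ and $\MM_\phi=\Phi\MM\Phi^*$. The next identity is the core of our analysis.

\begin{prp}
\label{prp:det}
If $Z_*$ satisfies \eqref{eq:share} and has voltage weight $w$, then
\begin{equation}
\label{eq:det}
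\det\big(I+(\MM_\phi-\MM)Z_*\big)=(w^T\phi)\,\overline{(\sigma^T\phi)}\qquad\text{for all }\phi\in\mathbb{T}^N .
\end{equation}
\end{prp}
\begin{proof}
By \eqref{eq:share}, the left-hand side is $\det(\MM_\phi Z_*+\sigma\one^T)$. By Proposition~\ref{prp:law},
\[
\begin{bmatrix}\MM_\phi&-\sigma\\ w^T&r\end{bmatrix}
\begin{bmatrix}Z_*&\one\\-\one^T&0\end{bmatrix}
=\begin{bmatrix}\MM_\phi Z_*+\sigma\one^T&\MM_\phi\one\\0&1\end{bmatrix}.
\]
We have $\det\MM_\phi=0$ and $\adj\MM_\phi=\tau\phi\phi^*$. Hence the first factor has determinant $w^T(\adj\MM_\phi)\sigma=\tau(w^T\phi)\overline{(\sigma^T\phi)}$. The second factor does not depend on $\phi$. So \eqref{eq:det} holds up to a constant factor, and $\phi=\one$ shows that this factor is one.
\end{proof}

If $w=\sigma$, the right-hand side of \eqref{eq:det} is a squared modulus. Otherwise it can wind around the origin as $\phi$ varies, which will force an unstable mode. Although $\MM_\phi$ is not a Laplacian, it arises from the larger mGs described next.

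\subsection{Coverings of a microgrid}
Fix an integer $p\ge2$. Give each line and each link an integer \emph{shift}, which changes sign when the edge is traversed backwards. We write $\alpha^{el}_{ij}$ and $\alpha^c_{ij}$ for the shifts from $i$ to $j$, and set $\alpha^{el}_{ii}=\alpha^c_{ii}=0$.

The \emph{$p$-fold cover} has DGUs $(i,k)$, $k\in\mathbb{Z}_p$, where $(i,k)$ has the type of $i$. An edge from $i$ to $j$ with shift $\alpha$ is replaced by the $p$ edges of the same kind joining $(i,k)$ to $(j,k+\alpha)$. Lines keep their resistances. In the \emph{lifted controller}, DGU $(i,k)$ uses the matrices $A_{ij},B_{ij}$ for the data of DGU $(j,k+\alpha^c_{ij})$.

With $\omega=e^{2\pi\mathrm{i}/p}$, let $\cA_p$, $\cB_p$ and $\MM_p$ have blocks $\omega^{\alpha^c_{ij}}A_{ij}$, $\omega^{\alpha^c_{ij}}B_{ij}$ and $\omega^{\alpha^{el}_{ij}}\MM_{ij}$, respectively. Set
\[
\Delta_p(z)=zI-\cA_p+\cB_p\MM_p\cC .
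\]

\begin{prp}
\label{prp:cover}
A $p$-fold cover has the following properties:
\begin{enumerate}[(i)]
\item every zero of $\det\Delta_p$ is an eigenvalue of the lifted closed loop;
\item if $\Gel$ (respectively $\Gc$) has a cycle whose total shift is coprime to $p$, then its lift is connected;
\item the girth of the union graph does not decrease, and it increases if no cycle of the union graph has total shift divisible by $p$;
\item if the union graph has girth greater than $2\rho+1$, then a PnP design of radius $\rho$ that is defined on both the mG and the cover assigns the lifted controller to the cover.
\end{enumerate}
\end{prp}
\begin{proof}
The states of the form $x_{(i,k)}=\omega^kx_i$ form an invariant subspace, on which the unforced closed loop reads $\dot x=(\cA_p-\cB_p\MM_p\cC)x$. This proves (i).

For (ii), let $i$ lie on the cycle. Going around the cycle repeatedly joins all DGUs $(i,k)$. Every other DGU is joined to one of them by the lift of a path.

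A cycle of the cover projects onto a closed non-backtracking walk of the same length, with total shift divisible by $p$. Such a walk either is a cycle or contains a shorter cycle. This proves (iii).

Under the hypothesis of (iv), the $\rho$-views of $i$ and $(i,k)$ are both the tree of non-backtracking walks of length at most $\rho$ from $i$. The projection is an isomorphism between them, and Definition~\ref{def:pnp} applies.
\end{proof}

\subsection{Stability analysis}
\begin{ass}
\label{ass:main}
Each of $\Gel$ and $\Gc$ contains a cycle, and $\sigma_i<1/2$ for all $i$.
\end{ass}

\begin{theorem}
\label{thm:cover}
Consider an mG satisfying Assumption~\ref{ass:main}. Let $Z_*\in\Rset^{N\times N}$ satisfy \eqref{eq:share} and have voltage weight $w\neq\sigma$. Then there is $\varepsilon>0$, depending only on $\MM$ and $Z_*$, with the following property. For every settling controller with $\|Z_0-Z_*\|<\varepsilon$, there are a number $\lambda>0$ and $p$-fold covers, $p=2,3,\dots$, such that
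\begin{enumerate}[(a)]
\item the electrical and communication graphs of each cover are connected;
\item the lifted closed loops have eigenvalues $\lambda_p$ with $\lambda_p\to\lambda$ as $p\to\infty$.
\end{enumerate}
In particular, every controller that achieves current sharing with a voltage weight other than $\sigma$ is exponentially unstable on some connected cover.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cover}.
\end{proof}

Since $\varepsilon$ does not depend on the controller, the instability cannot be removed by accepting an arbitrarily small steady-state error. It is also not an effect of the modeling assumptions.

\begin{cor}
\label{cor:ext}
Let Assumption~\ref{ass:main} hold.
\begin{enumerate}[(i)]
\item Theorem~\ref{thm:cover} remains true, with characteristic roots in place of eigenvalues, if lines have series inductances $L_{ij}\ge0$ and links have constant delays, both inherited by the covers.
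\item Replace the right-hand side of \eqref{eq:node} by $C^1$ functions of the same variables, keeping \eqref{eq:dgu}. Suppose that, for some load, the closed loop has an equilibrium with Hurwitz Jacobian, and that its continuation to all nearby loads satisfies $\It=\sigma\one^T\IL$ and $c^T\bV=0$. If $c$ is not proportional to $s$, the copy of this equilibrium is unstable on some connected cover.
\end{enumerate}
\end{cor}
\begin{proof}
See Appendix~\ref{app:cover}.
\end{proof}

\subsection{PnP design of secondary control}
We start with the positive entries of Table~\ref{tab}, which we prove so that all entries refer to the same model. The controller in point (i) is essentially that of \cite{trip}. Point (ii) is a full-order counterpart of the second situation in \cite{source}, obtained through a cascade.

\begin{prp}
\label{prp:positive}
\begin{enumerate}[(i)]
\item For a matched catalogue, there is a line-independent PnP design of radius one that is valid on all mGs.
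\item For every catalogue, there is a PnP design of radius one that is valid on all mGs with $\Gc=\Gel$.
\end{enumerate}
\end{prp}
\begin{proof}
In both cases we use $V_{ti}=R_{ti}I_{ti}-(I_{ti}-\chi_i)+u_i$ and $\dot\chi_i=I_{ti}-\chi_i$. For $\IL=0$, the function $E=\frac12(\bV^TC_t\bV+\It^TL_t\It+\|\chi\|^2)$ satisfies
\[
\dot E=-\bV^T\MM\bV-\|\It-\chi\|^2+\It^Tu .
\]
If $u=0$ and $\dot E\equiv0$, then $\It=\chi$ is constant, so $\bV=0$ and $\It=0$. This primary loop is therefore exponentially stable, and it gives $\bV\to u^\infty$ for every constant load whenever $u\to u^\infty$.

For (i), set $u=S^{-1}\LL\theta$ and $\dot\theta=-\LL S^{-1}\It$. Every load admits an equilibrium with $\It=\sigma\one^T\IL$ and $s^T\bV=0$. For the deviations from it, $E+\frac12\|\theta\|^2$ has derivative $-\bV^T\MM\bV-\|\It-\chi\|^2$, so all solutions are bounded. If this derivative vanishes identically, then $\MM\bV=0$ and $C_t\dot\bV=\It$ is constant, hence zero. Then $\bV=S^{-1}\LL\theta$, so $s^T\bV=0$ and $\bV=0$. By LaSalle's principle the deviations of $\bV$ and $\It$ tend to zero. As $c$ is proportional to $s$, the design is valid.

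For (ii), DGU $i$ can compute $(\MM\bV)_i$ and $(\MM u)_i$ from the data of its neighbors. Set $\ell=\zeta-C_t\bV$ and
\[
\dot\zeta=\It-\MM\bV-\ell,\qquad S\dot\mu=\ell-S\mu+\LL\beta,\qquad\dot\beta=-\LL\mu,\qquad\diag(c)\,\dot u=\LL\beta-\MM u .
\]
Then $\dot\ell=\IL-\ell$. The closed loop is thus the cascade of the blocks $\ell$, $(\mu,\beta)$, $u$ and the primary loop. The quantities $\one^T\beta$ and $c^Tu$ are conserved. The second block is exponentially stable on $\one^T\beta=0$, by LaSalle's principle applied to $\mu^TS\mu+\|\beta\|^2$. The third is exponentially stable on $c^Tu=0$. Starting from zero, we obtain $\ell\to\IL$, then $\LL\beta\to\sigma\one^T\IL-\IL$, and then $u\to u^\infty$ with $\MM u^\infty=\sigma\one^T\IL-\IL$ and $c^Tu^\infty=0$. Since $\bV^\infty=u^\infty$, both objectives hold.
\end{proof}

We now turn to the negative entries.

\begin{theorem}
\label{thm:rings}
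A PnP design valid on all mGs exists if and only if the catalogue is matched. If it is not matched, then, for any given $R>0$, no PnP design is valid on the class of mGs in which $\Gel$ and $\Gc$ are rings and all lines have resistance $R$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rings}.
\end{proof}

The two rings in Theorem~\ref{thm:rings} may visit the DGUs in different orders. Forcing the graphs to coincide does not help unless the lines are known.

\begin{theorem}
\label{thm:same}
If the catalogue is not matched, no line-independent PnP design is valid on the class of mGs with $\Gc=\Gel$, maximum degree at most three, and arbitrary positive resistances.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:same}.
\end{proof}

\begin{rmk}
The rating-weighted average appears even if no voltage objective is imposed. Suppose that a PnP design of radius $\rho$ achieves current sharing without exponential instability on all mGs. Consider an mG that satisfies Assumption~\ref{ass:main} and whose union graph has girth greater than $2\rho+1$. By Theorem~\ref{thm:cover} and Proposition~\ref{prp:cover}(iv), its voltage weight is $\sigma$. Hence $\sigma^T\bV^\infty=-r\one^T\IL$ for some constant $r$.
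\end{rmk}

\begin{rmk}
PnP procedures often include a local test that can refuse a connection \cite{lineind,source}. Suppose that a test based on $\rho$-views accepts an mG as in the previous remark, on which a design of radius $\rho$ shares current with $w\neq\sigma$. The unstable covers have the same views, so they pass the test at every DGU.
\end{rmk}

\section{An illustrative example}
\label{sec:example}
The unit-gain model in \cite{source} has the form \eqref{eq:node} with $\cA=0$, $\cB=\LL S^{-1}$ and $\cC=I$. The covering construction applies to it, since it does not use the relation $\cC\cB=C_t^{-1}$. Let both graphs be the triangle with unit weights, and let $s=(1,1,3)^T$. Then $\LL=\MM=3I-\one\one^T$, and the closed loop is stable by \cite{source}.

For $\phi=(1,1,-1)^T$, the right-hand side of \eqref{eq:det} is $\frac13\cdot(-\frac15)<0$. The sign reflects the fact that the first two DGUs are a majority in number and a minority in rating. With $v=(1,1,-2)^T$, one finds
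\[
\MM_\phi v=(-1,-1,-2)^T,\qquad -\LL S^{-1}\MM_\phi v=\tfrac13v .
\]
The last step of the proof of Theorem~\ref{thm:cover} then gives pairs of rings on $3p$ DGUs, with unit weights and ratings $1$ and $3$, whose closed loops have an eigenvalue tending to $1/3$.

\section{Conclusions}
For LTI controllers designed from anonymous local data and without load measurements, current sharing on arbitrary connected graphs is compatible only with rating-weighted voltage balancing. Other weights become feasible when communication follows the lines and the resistances are known, and neither condition suffices alone. The restrictions of \cite{source} and the weighted objective of \cite{cucuzzella,trip,nahata} thus reflect a property of the design problem.

The results do not cover time-varying controllers, measurements of loads or of individual line currents, or designs that use unique identifiers, the plug-in history or a bound on the network size. Our counterexamples contain cycles, so classes consisting only of radial mGs are not covered either. We also give no bound on the size of the smallest unstable cover. Relating this size to the speed of voltage restoration would quantify how far a fixed tuning can scale.

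\appendix
\section{Proof of Theorem~\ref{thm:cover}}
\label{app:cover}
We first find a disc of phase vectors on which \eqref{eq:det} winds around the origin.

\begin{lem}
\label{lem:polygon}
Let $\sigma,w\in\Rset^N$ satisfy $0<\sigma_i<1/2$, $\one^T\sigma=\one^Tw=1$ and $w\ne\sigma$. There are $\delta>0$ and a continuous map $\eta\mapsto\phi(\eta)\in\mathbb{T}^N$ on the complex disc $|\eta|\le\delta$ such that $\sigma^T\phi(\eta)=\eta$ and $w^T\phi(\eta)\neq0$.
\end{lem}
\begin{proof}
Each $\sigma_i$ is smaller than the sum of the others, so the $\sigma_i$ are the side lengths of a nondegenerate planar polygon. Its side directions form a vector $\phi\in\mathbb{T}^N$ with $\sigma^T\phi=0$, whose entries are not all parallel.

The ratios $q_i=w_i/\sigma_i$ are not all equal. We claim that there are $i,j$ with $q_i\ne q_j$ and $\phi_i\neq\pm\phi_j$. Take $a,b$ with $q_a\ne q_b$. If $\phi_a=\pm\phi_b$, take $k$ with $\phi_k\ne\pm\phi_a$. Then $q_k$ differs from $q_a$ or from $q_b$, which proves the claim.

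Reflect $\phi_i$ and $\phi_j$ across the line spanned by $\sigma_i\phi_i+\sigma_j\phi_j$, and call the results $\phi_i'$ and $\phi_j'$. They are still not parallel, and $\phi_i'\neq\phi_i$. The sum $\sigma^T\phi$ is unchanged, while $w^T\phi$ changes by
\[
(q_i-q_j)\,\sigma_i(\phi_i'-\phi_i)\neq0 .
\]
After reflecting if necessary, we may therefore assume $w^T\phi\ne0$.

The derivatives of $\sigma^T\phi$ with respect to the arguments of $\phi_i$ and $\phi_j$ are $\mathrm{i}\sigma_i\phi_i$ and $\mathrm{i}\sigma_j\phi_j$. They are linearly independent over $\Rset$. The inverse function theorem gives the map $\phi(\eta)$, and $w^T\phi(\eta)\ne0$ if $\delta$ is small.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:cover}.}
Take $\phi(\eta)$ from Lemma~\ref{lem:polygon}. For an $N\times N$ matrix $X$, define
\[
f_X(\eta)=\det\big(I+(\MM_{\phi(\eta)}-\MM)X\big),\qquad|\eta|\le\delta .
\]
By Proposition~\ref{prp:det}, $f_{Z_*}(\eta)=\bar\eta\;w^T\phi(\eta)$. The second factor has no zero in the disc, so $f_{Z_*}$ has winding number $-1$ along $|\eta|=\delta$. Choose $\varepsilon>0$ such that $\|X-Z_*\|<\varepsilon$ implies $|f_X-f_{Z_*}|<|f_{Z_*}|$ on this circle. For such $X$, the continuous function $f_X$ also has winding number $-1$, and so it vanishes somewhere in the disc. Since $\MM$ and $Z_*$ determine $\sigma$ and $w$, the choice of $\varepsilon$ involves no other data.

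Now consider a settling controller with $\|Z_0-Z_*\|<\varepsilon$. By \eqref{eq:Z0}, there is a real $\lambda>0$ with $\det\Delta(\lambda)\ne0$ and $\|Z(\lambda)-Z_*\|<\varepsilon$. Let $\phi=\phi(\eta)$, where $\eta$ is a zero of $f_{Z(\lambda)}$, and set $\Delta_\phi(z)=zI-\cA+\cB\MM_\phi\cC$. Since $\Delta_\phi=\Delta+\cB(\MM_\phi-\MM)\cC$, we have
\begin{equation}
\label{eq:twist}
\det\Delta_\phi(\lambda)=\det\Delta(\lambda)\,\det\big(I+(\MM_\phi-\MM)Z(\lambda)\big)=0 .
\end{equation}

It remains to realize $\Delta_\phi$ as a limit of connected covers. Fix an oriented line on a cycle of $\Gel$ and an oriented link on a cycle of $\Gc$. For each $p$, choose integers $\nu_i$ with $|\omega^{\nu_i}-\phi_i|\le\pi/p$. Set $\alpha^{el}_{ij}=\nu_i-\nu_j$ and $\alpha^c_{ij}=0$, and then add one to the shifts of the two fixed edges. Each of the two cycles has total shift $\pm1$, so (a) follows from Proposition~\ref{prp:cover}(ii).

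As $p\to\infty$, we have $\omega^{\alpha^c_{ij}}\to1$ and $\omega^{\alpha^{el}_{ij}}\to\phi_i\bar\phi_j$. Hence $\det\Delta_p\to\det\Delta_\phi$ locally uniformly on $\Cp$. The limit vanishes at $\lambda$ and is not identically zero. By Hurwitz's theorem, $\det\Delta_p$ has zeros $\lambda_p\to\lambda$. Proposition~\ref{prp:cover}(i) gives (b). \qed

\paragraph{Proof of Corollary~\ref{cor:ext}.}
In case (i), replace $\MM$ in the characteristic matrices by the Laplacian $\MM(z)$ with weights $1/(R_{ij}+zL_{ij})$. Multiply the delayed terms of $\cA$ and $\cB$ by the corresponding factors $e^{-z\tau_{ij}}$. These matrices are holomorphic and bounded on $\Cp$, so the characteristic determinants are holomorphic and not identically zero. Relations \eqref{eq:Z0} still hold for zero initial history, and $\MM(z)\to\MM$ as $z\downarrow0$. Consequently
\[
\det\big(I+(\MM_{\phi(\eta)}(z)-\MM(z))Z(z)\big)\to f_{Z_0}(\eta)
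\]
uniformly on the disc. For small $z=\lambda>0$ with $\det\Delta(\lambda)\neq0$, the left-hand side therefore vanishes at some $\eta$. The proof continues from \eqref{eq:twist} without change.

In case (ii), the linearization is a settling controller, and $-Z_0$ is the derivative of the equilibrium voltages with respect to the loads. Differentiating the two objectives shows that $Z_0$ satisfies \eqref{eq:share} with $w=c/(\one^Tc)\ne\sigma$. Copying states and loads to a cover gives an equilibrium, whose linearization is the lifted one. Theorem~\ref{thm:cover} and Lyapunov's indirect method conclude the proof. \qed

\section{Proof of Theorem~\ref{thm:rings}}
\label{app:rings}
Sufficiency is Proposition~\ref{prp:positive}(i). Suppose that the catalogue is not matched and that a PnP design of radius $\rho$ is valid on the stated class of rings.

We first construct a member of the class with large girth. Start from three DGUs that include two types with different ratios $c/s$, and let both graphs be the triangle. Given a pair of rings whose union graph has $e$ edges, orient these edges and give them the shifts $1,2,4,\dots,2^{e-1}$. Take a prime $p>2^e$. The total shift of a cycle is a nonempty signed sum of distinct powers of two. It is nonzero and smaller than $p$ in modulus, hence coprime to $p$. By Proposition~\ref{prp:cover}(ii) and (iii), the cover is again a pair of rings and its union graph has larger girth.

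Repeat this step until the girth exceeds $2\rho+1$. In the resulting mG, each type that is present occurs at least three times, so $\sigma_i<1/2$ and Assumption~\ref{ass:main} holds. On this mG the design achieves current sharing with voltage weight $c/(\one^Tc)\ne\sigma$. Theorem~\ref{thm:cover} gives a cover on which the lifted controller is exponentially unstable. Both graphs of this cover are connected and regular of degree two, and all its lines have resistance $R$, so it belongs to the class. By Proposition~\ref{prp:cover}(iv), the design assigns the lifted controller to it. This contradicts validity. \qed

\section{Proof of Theorem~\ref{thm:same}}
\label{app:same}
Suppose that a line-independent PnP design of radius $\rho$ is valid on the stated class. In this appendix, a graph is connected, has maximum degree at most three, carries DGU types, and serves as both $\Gel$ and $\Gc$. It determines $\cA$, $\cB$ and $\cC$, whatever the resistances. Define the rational matrices
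\[
K(z)=\cC(zI-\cA)^{-1}\cB=z^{-1}C_t^{-1}+O(z^{-2}),\qquad Y(z)=K(z)^{-1}=zC_t+O(1),
\]
where the expansions hold as $z\to\infty$. The matrix $Y$ is the admittance of the controlled DGUs. From \eqref{eq:delta},
\begin{equation}
\label{eq:Y}
Z=(Y+\MM)^{-1},\qquad\det\Delta(z)=\det(zI-\cA)\,\det K(z)\,\det(Y(z)+\MM).
\end{equation}
We first translate stability for all resistances into a property of $Y$.

\begin{lem}
\label{lem:slit}
On a graph with $N$ nodes, let $\psi\in\{\pm1\}^N$. Suppose that the two level sets of $\psi$ induce connected subgraphs and are exchanged by a type-preserving automorphism. Then $\psi^TY(z)\psi$ is holomorphic on $\Cp$ and takes no value in $(-\infty,0]$ there.
\end{lem}
\begin{proof}
By Definition~\ref{def:pnp}, the permutation matrix of the automorphism commutes with $Y(z)$. It fixes $\one$ and reverses $\psi$. Hence $\one^T\psi=0$ and $\one^TY\psi=\psi^TY\one=0$.

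Give conductance $\gamma$ to the lines inside the level sets, and conductance $g$ to the $e\ge1$ lines between them. Then $\MM=\gamma\MM_{in}+g\MM_{cr}$, where the kernel of $\MM_{in}$ is spanned by $\one$ and $\psi$, while $\MM_{cr}\one=0$ and $\psi^T\MM_{cr}\psi=4e$. Expanding the determinant in an orthonormal eigenbasis of $\MM_{in}$ gives
\begin{equation}
\label{eq:short}
\lim_{\gamma\to\infty}\gamma^{2-N}\det(Y(z)+\MM)=\kappa\,\big(\one^TY(z)\one\big)\big(\psi^TY(z)\psi+4eg\big)
\end{equation}
with $\kappa>0$, locally uniformly away from the poles of $Y$. The limit grows like $z^2$, so it is not identically zero.

Suppose that the nonconstant function $\psi^TY\psi$ takes a negative value in $\Cp$. By the open mapping theorem it does so at infinitely many points. Choose such a point $z_0$ that is neither a pole of $Y$ nor an eigenvalue of $\cA$, and choose $g>0$ so that the limit in \eqref{eq:short} vanishes at $z_0$. By Hurwitz's theorem and \eqref{eq:Y}, $\det\Delta$ has a zero in $\Cp$ near $z_0$ for large finite $\gamma$. This contradicts validity.

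Finally, a nonconstant meromorphic function takes negative values near each of its zeros and poles. So $\psi^TY\psi$ has neither in $\Cp$.
\end{proof}

Next, let $G$ consist of two disjoint cycles $X_1$ and $X_2$, each with more than $2\rho+1$ nodes, joined by one edge. Let $\varphi$ be the vector equal to $1$ on $X_1$ and to $-1$ on $X_2$. From here on, matrices without a superscript refer to $G$. This graph need not have the symmetry required in Lemma~\ref{lem:slit}, but it inherits the conclusion from larger graphs.

\begin{lem}
\label{lem:limit}
For $v\in\{\one,\varphi\}$, one has $v^TY(z)v>0$ for all real $z>0$.
\end{lem}
\begin{proof}
Let $G_m$ be the $m$-fold cover of $G$ with shift one on one edge of each cycle and shift zero elsewhere. It consists of two cycles $\tilde X_1,\tilde X_2$ joined by $m$ edges. Since $G$ has girth greater than $2\rho+1$, the projection preserves $\rho$-views, as in Proposition~\ref{prp:cover}(iv). Pick nodes $k_1\in\tilde X_1$ and $k_2\in\tilde X_2$ of degree two. Form $H_m$ from two copies $G_m'$ and $G_m''$ by adding the edges $k_1'k_2''$ and $k_1''k_2'$. Then $H_m$ is connected, has maximum degree three, and exchanging the copies is an automorphism. We mark its matrices with the superscript $(m)$.

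Let $P$ be the matrix that lifts a vector on $G$ to $H_m$, with sign $+$ on $G_m'$ and sign $-$ on $G_m''$. Then $P^TP=2mI$. The level sets of $P\one$ are the two copies. Those of $P\varphi$ are $\tilde X_1'\cup\tilde X_2''$ and $\tilde X_1''\cup\tilde X_2'$. In both cases Lemma~\ref{lem:slit} applies, so
\[
y_m(z)=\frac1{2m}\,v^TP^TY^{(m)}(z)Pv
\]
maps $\Cp$ holomorphically into $\mathbb{C}\setminus(-\infty,0]$.

We show that $y_m(z)\to y(z)=v^TY(z)v$ for large real $z$. Up to resistances there are finitely many $\rho$-views of degree at most three. Hence $\|\cA^{(m)}\|$ and $\|\cB^{(m)}\|$ are bounded uniformly in $m$. By the Neumann series and $\cC^{(m)}\cB^{(m)}=(C_t^{(m)})^{-1}$, there is $z_1$ such that, for each fixed $z>z_1$, the matrices $(zI-\cA^{(m)})^{-1}$ and $Y^{(m)}(z)$ exist and are bounded uniformly in $m$. We take $z_1$ large enough that these inverses also exist for $G$.

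Let $\hat P=P\otimes I_n$. Then $\cC^{(m)}\hat P=P\cC$. The matrices $\cA^{(m)}\hat P-\hat P\cA$ and $\cB^{(m)}P-\hat P\cB$ vanish outside the block rows of nodes within distance $\rho$ of the two added edges. The number of these nodes is bounded, so both matrices have norm $O(1)$ as $m\to\infty$. For invertible matrices $F_1,F_2$ and any $Q$ of matching size,
\[
F_1^{-1}Q-QF_2^{-1}=-F_1^{-1}(F_1Q-QF_2)F_2^{-1}.
\]
Applying this to $zI-\cA^{(m)}$ and $zI-\cA$ gives $\|K^{(m)}P-PK\|=O(1)$. Applying it to $K^{(m)}$ and $K$ then gives $\|Y^{(m)}P-PY\|=O(1)$. Since $\|P\|=\sqrt{2m}$, we get $y_m(z)=y(z)+O(m^{-1/2})$ for $z>z_1$.

Now set $h_m=1/(1+\sqrt{y_m})$, using the root with positive real part. These holomorphic functions map $\Cp$ into the disc $|h-\frac12|<\frac12$ and satisfy $(1-h_m)^2=y_mh_m^2$. By Montel's theorem, a subsequence converges locally uniformly to a holomorphic function $h$ with values in the closed disc. The identity $(1-h)^2=yh^2$ holds for $z>z_1$, and therefore on all of $\Cp$ as an identity of meromorphic functions. It shows that $h$ is not constant, because $y$ is not. So $h$ takes values in the open disc, that is, $\mathrm{Re}(1/h-1)>0$. Thus $y=(1/h-1)^2$ is finite and avoids $(-\infty,0]$ on $\Cp$. As $y$ is real on the real axis, it is positive for $z>0$.
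\end{proof}

\paragraph{Proof of Theorem~\ref{thm:same}.}
Let $a,b$ be types with $c_a/s_a\ne c_b/s_b$. The open cone of pairs $(d_a,d_b)$ such that
\[
c_ad_a+c_bd_b>0>s_ad_a+s_bd_b
\]
is nonempty, so it contains an integer point. For a large integer $d$, let $X_2$ have $d$ DGUs of each of the two types, and let $X_1$ have $d+d_a$ of type $a$ and $d+d_b$ of type $b$. Then $c^T\varphi>0>s^T\varphi$.

Equip $G$ with unit resistances. Validity gives $\MM Z_0=I-\sigma\one^T$ and $c^TZ_0=0$, so $Z_0$ has rank $N-1$. Moreover, $\MM Z_0s=0$ and $c^TZ_0s=0$ imply $Z_0s=0$. It follows that $\adj Z_0=\kappa\,sc^T$ for some $\kappa\neq0$. By \eqref{eq:Y} and \eqref{eq:Z0},
\[
\det Z(z)\;Y(z)=\adj Z(z)-\det Z(z)\;\MM\;\longrightarrow\;\kappa\,sc^T\qquad\text{as }z\downarrow0 .
\]
Therefore
\[
\lim_{z\downarrow0}\frac{\varphi^TY(z)\varphi}{\one^TY(z)\one}=\frac{(s^T\varphi)(c^T\varphi)}{(s^T\one)(c^T\one)}<0,
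\]
which contradicts Lemma~\ref{lem:limit}. \qed

\end{document}
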